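\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\err}{\mathsf{e}}
\allowdisplaybreaks

\begin{document}

\title{Sharp Asymptotics for Learning Ising Models on Arbitrary Graphs: Error Probability and Sample Complexity at All Temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of the graph of an Ising model on $p$ spins from $n$ independent samples, given that the width of the model is at most $\omega$ and that its nonzero couplings have magnitude at least $\alpha$. For every $\alpha\le 1/10$ and every $\omega>\alpha$, we determine the minimax error probability up to a constant factor, uniformly in $n$ and $p$. This gives the sample complexity up to an \emph{additive} constant. Its leading term is $(\log p)/R$, where $R$ is an explicit function of a two-spin model and $1/R=(6+4\sqrt2+O(\alpha))\,\alpha^{-2}\cosh^4\omega$. The optimal rule runs in time polynomial in $p$ and needs no correlation decay. The results carry the strong large deviations program of Tandon, Tan, and Zhu [arXiv:2005.04354] from homogeneous trees of fixed size to general graphs in high dimensions. They also close the gap between the $e^{\omega}$ lower bound and the $e^{4\omega}$ upper bound of Santhanam and Wainwright [IEEE Trans.\ Inform.\ Theory, 2012], with or without external fields.
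\end{abstract}

\section{Introduction}
Recovering the graph of a Markov random field from samples is a basic problem of high-dimensional statistics, and the Ising model is its standard test case. When the graph is a tree, the Chow--Liu algorithm~\cite{ChowLiu68} solves the problem, and its performance is known precisely. Tan, Anandkumar, Tong, and Willsky~\cite{Tan11} found its error exponent. For homogeneous trees without external field, Tandon, Tan, and Zhu~\cite{TTZ20} used strong large deviations~\cite{BahadurRao60} to find the sub-exponential prefactor of the maximum likelihood rule. Their analysis keeps the number of nodes $p$ fixed. They asked whether similar precision is possible when $p$ grows with the sample size $n$, and for more general Ising models.

For general graphs, the known bounds are far apart. Let $\omega$ bound the total strength of the interactions at any node (the \emph{width}), and let $\alpha$ bound the nonzero couplings from below. Santhanam and Wainwright~\cite{SW12} showed, for models without external field, that $e^{\omega}\log p$ samples are necessary and $e^{4\omega}\log p$ are sufficient, up to factors polynomial in $\omega$ and $1/\alpha$. Starting with Bresler~\cite{Bresler15}, a series of fast algorithms attained $O(\log p)$ samples at all temperatures~\cite{VMLC16,KM17,LVMC18,WSD19}, with larger exponents in $\omega$. The order $\log p$ is therefore settled. The coefficient of $\log p$, which contains all the dependence on the model, has to our knowledge remained open even at the level of its exponential growth in $\omega$.

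In this paper we determine this coefficient and the next term. For every $\alpha\le1/10$ and $\omega>\alpha$, the minimax error probability is within a constant factor of
\[
\min\Big\{1,\ \frac{1}{\sqrt n}\,\min_{0\le t\le1}p^{1+t}e^{-nC(t)}\Big\}
\]
for all $n$ and $p$, where $C(t)$ is computed from a model with two spins. The number of samples needed for any fixed error probability is consequently
\[
\frac1R\Big(\log p-\frac{\log\log p}{2(1+t_*)}\Big)+O(1),\qquad R=\max_{0\le t\le 1}\frac{C(t)}{1+t},
\]
where $t_*$ attains the maximum. Since $\alpha$ is only a lower bound, the condition $\alpha\le 1/10$ does not make the models weakly coupled. Individual couplings may be as large as $\omega$, and short cycles, frustration and long-range order are all allowed.

The reason for the formula is that no graph is harder to learn than a matching. Conditioning on other spins reduces any single disputed edge to a two-spin testing problem, which we solve exactly. In high dimensions, however, the learner must also choose the spins on which to condition, and each wrong choice can multiply the number of error events by $p$. We show that wrong choices which are close in the true graph add only a constant factor to this number, while those that are far apart add more to the exponent than they cost.

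Sec.~\ref{sec:prelim} states the problem, and Sec.~\ref{sec:two} solves the two-spin problem. Sec.~\ref{sec:main} gives the learning rule, the converse and the main theorems. Sec.~\ref{sec:ext} treats models without external field and large values of $\alpha$. Sec.~\ref{sec:reflect} discusses what remains open. The proofs are in the appendices.

\section{Preliminaries and Problem Statement}\label{sec:prelim}
An Ising model is a distribution on $\{-1,+1\}^p$ of the form
\[
P(x)\propto\exp\Big(\sum_i h_ix_i+\sum_{i<j}J_{ij}x_ix_j\Big),
\]
where we set $J_{ji}=J_{ij}$. Its edge set is $\cE_P:=\{\{i,j\}:J_{ij}\ne0\}$. A single spin has \emph{field} $a$ if its law is $\nu_a(x)\propto e^{ax}$, in which case its variance is $\sech^2a$. Given all other spins, $x_i$ has field $h_i+\sum_jJ_{ij}x_j$.

Logarithms are natural, $D(\cdot\|\cdot)$ is the KL divergence, and $I(\pi)$ is the mutual information of a law $\pi$ on two spins. Throughout, $t\in[0,1]$ and $s:=1-t$. For laws $P,Q$ on a finite set, the Chernoff divergence is
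\begin{equation}
C_t(P,Q):=-\log\sum_xP(x)^sQ(x)^t=\min_\pi\big\{sD(\pi\|P)+tD(\pi\|Q)\big\}.\label{eq:chernoff}
\end{equation}
The minimum is attained only at the \emph{tilted law} $\pi\propto P^sQ^t$. For positive $P$ and $Q$, the first two derivatives of $C_t$ in $t$ are $\bbE_\pi\log(P/Q)$ and $-\Var_\pi\log(P/Q)$.

\subsection{System Model}
Fix $0<\alpha<\omega$. Let $\cI_p$ be the class of Ising models on $p\ge2$ spins with the following properties:
\begin{enumerate}
\item[P1] (\emph{Bounded width}): $|h_i|+\sum_j|J_{ij}|\le\omega$ for every $i$.
\item[P2] (\emph{Minimum coupling}): $|J_{ij}|\ge\alpha$ for every $\{i,j\}\in\cE_P$.
\end{enumerate}
This is the class studied in~\cite{KM17,WSD19}. Property P1 says exactly that all conditional fields lie in $[-\omega,\omega]$. We write
\[
d:=\lfloor\omega/\alpha\rfloor,\qquad v:=\sech^2\omega,\qquad \bar h:=\omega-\alpha .
\]
Every degree is at most $d$, and every conditional variance is at least $v$. Unless stated otherwise, constants such as $c$ and those implied by $O(\cdot)$ depend only on $\alpha$ and $\omega$.

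\subsection{Problem Statement}
The learner receives $n$ i.i.d.\ samples from an unknown $P\in\cI_p$, with $\alpha$ and $\omega$ as side information. It returns a possibly randomized estimate $\widehat\cE$ of the edge set. The minimax error probability and the sample complexity are
\[
\err(n,p):=\inf_{\widehat\cE}\sup_{P\in\cI_p}\bbP\big(\widehat\cE\ne\cE_P\big),\qquad n^*(p,\delta):=\min\{n:\err(n,p)\le\delta\}.
\]
The function $\err(n,p)$ is nonincreasing in $n$. It is nondecreasing in $p$, because the learner can append an independent uniform spin to each sample.

\section{The Two-Spin Problem and Error Exponent Analysis}\label{sec:two}
Every positive law of two spins $(x,y)$ is an Ising model, with parameters $(J,h_1,h_2)$. Let $\cP_1$ be the set of laws in $\cI_2$ that have an edge, and let $\cP_0$ be the set of those that do not. Both sets are compact. For $P\in\cP_1$, define
\[
\Phi_{t,P}(\pi):=sD(\pi\|P)+tI(\pi),\qquad \Gamma_t(P):=\min_\pi\Phi_{t,P}(\pi).
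\]
Up to normalization, $\Gamma_t$ is the R\'enyi measure of dependence that governs testing against independence~\cite{TH18,LP18}. The central example is the weakest edge in the strongest aligned fields:
\begin{equation}
P_*(x,y)\propto\exp\big(\alpha xy+\bar h(x+y)\big),\qquad C(t):=\Gamma_t(P_*).\label{eq:Pstar}
\end{equation}

\begin{lemma}\label{lem:min}
Let $0<t<1$, and let $P\in\cP_1$ have coupling $J$.
\begin{enumerate}
\item[(a)] $\Gamma_t(P)$ is the minimum of $C_t(P,Q)$ over all product laws $Q$, and every minimizing $Q$ lies in $\cP_0$. The minimizers $\pi$ of $\Phi_{t,P}$ are the corresponding tilted laws, and $Q$ is the product of the marginals of $\pi$.
\item[(b)] If $|J|\le1$, the minimizers are unique and the Hessian of $\Phi_{t,P}$ at $\pi$ is positive definite.
\item[(c)] If $\alpha\le1$ and $P=P_*$, denote the minimizers by $\pi_t$ and $Q_t$. Both spins have the same field $q_t$ under $Q_t$, and $q_t>\bar h$.
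\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:min}.\end{IEEEproof}

For $\alpha\le 1$, the function $C$ is thus given by a scalar minimization. With $Z(J,k):=2e^J\cosh2k+2e^{-J}$,
\[
C(t)=\min_{q}\big\{s\log Z(\alpha,\bar h)+t\log Z(0,q)-\log Z(s\alpha,s\bar h+tq)\big\}.
\]

\subsection{The Hardest Edge}
The next result shows that the same edge is the hardest for every $t$. We need this because, inside a larger graph, the fields on a pair of spins change from sample to sample with the states of their neighbors.

\begin{proposition}\label{prop:extremal}
Let $\alpha\le1$ and $0<t<1$. For all $P\in\cP_1$ and $Q\in\cP_0$, we have $C_t(P,Q)\ge C(t)$. Equality holds only if $(P,Q)$ is obtained from $(P_*,Q_t)$ by reversing the signs of neither, one, or both spins.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:extremal}.\end{IEEEproof}

\subsection{The Error Exponent}
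For a rate $r\ge0$, which will be $(\log p)/n$, define
\begin{equation}
K(r):=\max_{0\le t\le1}\{C(t)-(1+t)r\},\qquad R:=\max_{0\le t\le1}\frac{C(t)}{1+t}.\label{eq:KR}
\end{equation}
The function $K$ is decreasing and vanishes at $r=R$.

\begin{proposition}\label{prop:bounds}
Let $\alpha\le1/10$. Then $C(t)+\alpha^2v^2t^2/2$ is concave on $[0,1]$, and $C'(t)=I(\pi_t)-D(\pi_t\|P_*)$ on $(0,1)$. Moreover,
\begin{equation}
\frac{\alpha^2v^2}{6+4\sqrt2}\le R\le e^{5\alpha}\,\frac{\alpha^2v^2}{6+4\sqrt2}\qquad\text{and}\qquad R<\frac{\alpha^2v^2}{8}.\label{eq:Rbounds}
\end{equation}
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:bounds}.\end{IEEEproof}

From here to the end of Sec.~\ref{sec:main}, we assume $\alpha\le1/10$. By strong concavity, the maximizer $t(r)$ in the definition of $K(r)$ is unique, nonincreasing and Lipschitz in $r$. Hence, with $t_*:=t(R)$,
\begin{equation}
K(r)=(1+t_*)(R-r)+O\big((R-r)^2\big).\label{eq:Kexp}
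\end{equation}
Since $C(0)=C(1)=0$ and $C>0$ on $(0,1)$, we have $t(0)<1$ and $t_*>0$. We can therefore fix $r_1$ with
\[
R<r_1<\alpha^2v^2/8\qquad\text{and}\qquad t(r_1)>0 .
\]
For $r\in[0,r_1]$, the value $t=t(r)$ lies in the compact interval $T:=[t(r_1),t(0)]\subset(0,1)$ and satisfies $C'(t)=r$. It follows that
\begin{equation}
D(\pi_t\|P_*)=K(r)+r,\qquad \tau:=I(\pi_t)=K(r)+2r,\qquad 0<K(0)\le\tau\le2r_1.\label{eq:tau}
\end{equation}
The bounds on $\tau$ hold because $\tau=\max_t\{C(t)+sr\}$ and $C(t)\le(1+t)R$. The two exponents in~\eqref{eq:tau} differ by $r$ because there are about $p$ edges that may be missed and about $p^2$ non-edges that may be inserted.

\section{Strong Large Deviations: Sharp Asymptotics}\label{sec:main}

\subsection{The Learning Rule}\label{sec:rule}
We estimate the neighborhood of each node $i$ separately. A \emph{candidate} is a set of at most $d$ nodes other than $i$. Consider distinct candidates $N,N'$, and put $S:=N\cup N'$.

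A function $g(x_S)$ has \emph{slope at least $\theta$} in $x_j$ if changing $x_j$ from $-1$ to $+1$ always increases $g$ by at least $2\theta$, or always decreases it by at least $2\theta$. For $0\le b\le d$, let $\cF_b(N,N')$ be the set of positive laws $P$ of $(x_i,x_S)$ with the following properties:
\begin{enumerate}
\item[F1] The field of each coordinate given all the others lies in $[-\omega,\omega]$.
\item[F2] The field of $x_i$ given $x_S$ has the form $\phi(x_S)=h+\sum_{j\in N}J_jx_j$, with all $|J_j|\ge\alpha$.
\item[F3] There is a set $B\subset N'\setminus N$ of size $b$ such that the following holds for $A=B$ and for every $A=B\cup\{j\}$ with $j\in N$: if $g(x_S)$ has slope at least $\theta>0$ in each coordinate of $A$, then $\Var_Pg\ge|A|v\theta^2$.
\end{enumerate}
These sets are compact, and by F1 their elements are bounded away from zero. Up to relabeling of the coordinates, there are finitely many of them, and they do not depend on $n$ or $p$. The integer $b$ counts the separate places in the true graph, away from $i$, from which the rival $N'$ is drawn.

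\begin{lemma}\label{lem:count}
Fix a model in $\cI_p$, and let $N_i$ be the true neighborhood of $i$. To each pair $(i,N')$, where $N'\ne N_i$ is a candidate, one can assign an integer $b$ such that the law of $(x_i,x_{N_i\cup N'})$ lies in $\cF_b(N_i,N')$. Each value of $b$ is assigned to $O(p^{1+b})$ pairs.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:count}.\end{IEEEproof}

A union bound will therefore confine the empirical law to a KL ball of radius about $K(r)+(1+b)r$. The key fact is that the balls belonging to two different candidates are disjoint, with room to spare, unless the candidates are $\emptyset$ and a singleton.

\begin{proposition}\label{prop:exclusion}
There is a constant $\epsilon>0$ with the following property. Let $r\in[0,r_1]$, let $N\ne N'$ be candidates with $|N\cup N'|\ge2$, and let $P\in\cF_b(N,N')$ and $P'\in\cF_{b'}(N',N)$. Then no law $\pi$ satisfies both
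\begin{equation}
D(\pi\|P)\le K(r)+(1+b)r+2\epsilon\quad\text{and}\quad D(\pi\|P')\le K(r)+(1+b')r+2\epsilon.\label{eq:both}
\end{equation}
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:exclusion}.\end{IEEEproof}

Fix finite subsets $\cF_b^\circ\subset\cF_b$ such that each $P\in\cF_b$ has some $P^\circ\in\cF_b^\circ$ with $|\log(P/P^\circ)|\le\epsilon$ everywhere. Let $r=(\log p)/n\le r_1$, and let $\widehat P$ be the empirical law of $(x_i,x_S)$. The rule is as follows.
\begin{itemize}
\item If $|S|\ge2$, then $N$ \emph{passes against} $N'$ when $D(\widehat P\|P^\circ)\le K(r)+(1+b)r+2\epsilon$ for some $b$ and some $P^\circ\in\cF_b^\circ(N,N')$.
\item If $S=\{j\}$, then $\{j\}$ passes against $\emptyset$ when $I(\widehat P)>\tau$, and $\emptyset$ passes against $\{j\}$ otherwise.
\item Node $i$ is joined to the members of the candidate that passes against all others, if there is one.
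\end{itemize}
Two candidates never pass against each other, so at most one is selected. The rule uses $O(np^{2d+1})$ arithmetic operations. Its dominant errors come from the second test, for which we need the prefactor.

\begin{lemma}\label{lem:tails}
Let $\widehat P$ be the empirical law of $n$ samples of two spins. Uniformly over $r\in[0,r_1]$, $Q\in\cP_0$ and $P\in\cP_1$,
\[
Q^n\big(I(\widehat P)>\tau\big)=O\big(n^{-1/2}e^{-n\tau}\big),\qquad P^n\big(I(\widehat P)\le\tau\big)=O\big(n^{-1/2}e^{-n(\tau-r)}\big).
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:tails}.\end{IEEEproof}

\subsection{The Converse}
The lower bound uses a random partial matching. We state it for blocks of $k$ spins, and without any restriction on $\alpha$, so that it also applies in Sec.~\ref{sec:ext}.

\begin{lemma}\label{lem:converse}
Let $P,Q\in\cI_{2k}$ be models on two blocks of $k$ spins. Suppose that the blocks are i.i.d.\ under $Q$ and are joined by at least one edge under $P$. Let $M:=\lfloor p/(2k)\rfloor\ge1$, and let $L$ be the likelihood ratio $P^n/Q^n$. There are absolute constants $a_M>0$ with $a_M\to1$ such that
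\begin{equation}
\err(n,p)\ge a_M\Big(1-\exp\big(-\tfrac M8\,P^n(L\le M)\big)\Big).\label{eq:converse}
\end{equation}
Furthermore, for every $\delta\in(0,1)$,
\begin{equation}
\liminf_{p\to\infty}\frac{n^*(p,\delta)}{\log p}\ge\frac1\rho,\qquad\text{where }\ \rho:=\max_{0\le t\le1}\frac{C_t(P,Q)}{1+t}.\label{eq:converse2}
\end{equation}
The proof uses only models made of independent copies of $P$, blocks of $Q$, and isolated uniform spins.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:converse}.\end{IEEEproof}

\subsection{Error Probability and Sample Complexity}
Define
\[
f(n,p):=\frac1{\sqrt n}\min_{0\le t\le1}p^{1+t}e^{-nC(t)}=\frac{e^{-nK((\log p)/n)}}{\sqrt n}.
\]

\begin{theorem}\label{thm:error}
Let $0<\alpha\le1/10$ and $\omega>\alpha$. There is a constant $c>0$ such that, for all $n\ge1$ and $p\ge2$,
\[
c\min\{1,f(n,p)\}\le\err(n,p)\le c^{-1}\min\{1,f(n,p)\}.
\]
\end{theorem}
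\begin{IEEEproof}See Appendix~\ref{app:main}.\end{IEEEproof}

\begin{theorem}\label{thm:samples}
Let $0<\alpha\le1/10$, $\omega>\alpha$ and $\delta\in(0,1)$. As $p\to\infty$,
\[
n^*(p,\delta)=\frac1R\Big(\log p-\frac{\log\log p}{2(1+t_*)}\Big)+O(1),
\]
where the $O(1)$ term depends only on $\alpha$, $\omega$ and $\delta$. The rule of Sec.~\ref{sec:rule} attains this sample size.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:main}.\end{IEEEproof}

The error probability thus falls from near one to near zero within a bounded number of samples. The lower bounds in both theorems use only ferromagnetic models of maximum degree one. Hence side information that the graph is a forest, that it has small degree, or that the couplings are positive saves only $O(1)$ samples in the worst case.

\subsection{Comparison with Related Work}
For fixed $p$, Thm.~\ref{thm:error} gives $\err(n,p)=\Theta(n^{-1/2}e^{-nK(0)})$. This has the same form as the result of~\cite{TTZ20}, which concerns a much smaller class but also identifies the multiplicative constant. There, the graph enters through a count of three-node subtrees. Here, as long as $\log p=O(\sqrt n)$, the dimension enters through the fractional power $p^{1+t(0)}$.

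The sufficient condition of~\cite{SW12} for unknown couplings has order $\omega^2e^{4\omega}\alpha^{-4}\log p$ when $\alpha\le1$. Sparse logistic regression~\cite{WSD19} uses $O(\omega^2e^{12\omega}\alpha^{-4}\log p)$ samples. Interaction screening~\cite{VMLC16,LVMC18} has the factor $\alpha^{-2}$, together with a polynomial in the degree and an exponent larger than $4\omega$. By~\eqref{eq:Rbounds}, the true coefficient of $\log p$ lies between $8$ and $11.66$ times $\alpha^{-2}\cosh^4\omega$, with no further dependence on the degree. Recent work such as~\cite{GM24,JSVLM26} relaxes the observation model or the width assumption and does not address sharp constants.

Several ingredients have precedents. Exhaustive search over neighborhoods was analyzed in~\cite{BMS13}. Testing each candidate against all rival sets gives the optimal order of samples for Gaussian models~\cite{MVL20}. Conditioning to isolate disputed edges appears in~\cite{SW12,JL15}. Tests based on KL balls are due to Hoeffding~\cite{Hoeffding65}, and thresholding of the empirical mutual information was analyzed for forests in~\cite{TanForest11}. The number $6+4\sqrt2=(\sqrt2+2)^2$ is the sharp constant for finding $p$ nonzero normal means among $p^2$~\cite{BNST18}. Sharp thresholds are also known for planted graphs whose edge weights are conditionally independent~\cite{BDTWX20,HL26}, which is not the case for the empirical correlations of an Ising model. The main new steps here are Props.~\ref{prop:extremal} and~\ref{prop:exclusion}.

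\section{Extending the Analysis to Zero Field and Large Minimum Coupling}\label{sec:ext}

\subsection{Models without External Field}
The models in~\cite{SW12,TTZ20} have no external field. Let $n_0^*(p,\delta)$ be the sample complexity of the subclass of $\cI_p$ with all $h_i=0$. A tightly coupled pair of spins can play the role of a spin in a strong field, which leads to the following bounds.

\begin{theorem}\label{thm:zero}
Let $0<\alpha\le1/10$, $\omega\ge3\alpha$ and $\delta\in(0,1)$. As $p\to\infty$,
\[
\frac{6+4\sqrt2}{\alpha^2}\cdot\frac{e^{4\omega-9\alpha}}{16}-o(1)\le\frac{n_0^*(p,\delta)}{\log p}\le\frac{6+4\sqrt2}{\alpha^2}\cosh^4\omega+o(1).
\]
The lower bound holds already for graphs of maximum degree three.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:zero}.\end{IEEEproof}

The ratio of the two bounds is $e^{9\alpha}(1+e^{-2\omega})^4$, which tends to one as $\alpha\to0$ and $\omega\to\infty$. In particular, for unknown couplings, the exponent $4\omega$ in the upper bound of~\cite{SW12} is the correct one.

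\subsection{Arbitrary Minimum Coupling}
Without the assumption $\alpha\le1/10$, the same method determines the coefficient of $\log p$ up to an absolute constant.

\begin{theorem}\label{thm:all}
Let $0<2\alpha\le\omega$, $\delta\in(0,1)$ and $\kappa:=e^{-4\omega}(e^{2\alpha}-1)^2$. As $p\to\infty$,
\[
\frac1\kappa-o(1)\le\frac{n^*(p,\delta)}{\log p}\le\frac{120}{\kappa}+o(1).
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:all}.\end{IEEEproof}

\section{Reflections}\label{sec:reflect}
In the worst case, learning an Ising model of bounded width is as hard as detecting isolated edges between strongly biased spins. Cycles and phase transitions change the minimax error probability by at most a constant factor.

Several questions remain. First, we do not know whether Thm.~\ref{thm:samples} holds for all $\alpha$. Our proof needs the inequality $R<\alpha^2v^2/8$, and the value $1/10$ is a convenient sufficient condition for it. Second, our constants depend on $\alpha$ and $\omega$ and can be very large, so the results do not cover degrees that grow with $p$. We have also not found the multiplicative constant in Thm.~\ref{thm:error}, or the exact coefficient of $\log p$ at zero field. Finally, the exponent in our running time grows with $\omega/\alpha$, whereas the algorithms of~\cite{KM17,WSD19} run in nearly quadratic time. Whether such algorithms can reach the threshold $(\log p)/R$ is now a precise question.

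\appendices

\section{Proof of Lemma~\ref{lem:min}}\label{app:min}
(a) The quantity $I(\pi)$ is the minimum of $D(\pi\|Q)$ over product laws $Q$, attained only at the product of the marginals of $\pi$. Minimizing $sD(\pi\|P)+tD(\pi\|Q)$ jointly and using~\eqref{eq:chernoff} proves all of (a) except that $Q\in\cP_0$.

A minimizing $Q$ is positive, because $P$ is positive and $z\mapsto z^t$ has infinite slope at $0$. Let $q_1,q_2$ be its fields. The tilted law $\pi$ has coupling $sJ$ and external fields $k_i=sh_i+tq_i$. Put
\begin{equation}
u(k):=\frac12\log\frac{\cosh(k+sJ)}{\cosh(k-sJ)},\qquad\text{so that}\qquad u'(k)=\frac{\sinh 2sJ}{2(\cosh^2k+\sinh^2sJ)}.\label{eq:u}
\end{equation}
The function $u$ is odd, and $|u|$ and $|u'|$ are at most $s|J|$. The first marginal of $\pi$ has field $k_1+u(k_2)$, which must equal $q_1$. Hence
\begin{equation}
k_1=h_1+\frac ts\,u(k_2),\qquad q_1=h_1+\frac{u(k_2)}s,\label{eq:fixed}
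\end{equation}
and likewise with the indices exchanged. Thus $|q_i|\le|h_i|+|J|\le\omega$.

(b) If $|J|\le1$, the equations for $(k_1,k_2)$ define a contraction with constant $t|J|<1$. This gives uniqueness. In a direction $\pi g$ with $\bbE_\pi g=0$, the Hessian of $\Phi_{t,P}$ equals
\[
\bbE_\pi g^2-t(\bbE_\pi g\tilde x)^2-t(\bbE_\pi g\tilde y)^2\ge\big(1-t(1+|\bbE_\pi\tilde x\tilde y|)\big)\bbE_\pi g^2,
\]
where $\tilde x,\tilde y$ are the standardized spins. The squared correlation is the product of the two regression slopes $u'(k_1)$ and $u'(k_2)$, so $|\bbE_\pi\tilde x\tilde y|\le s|J|$. The Hessian is therefore at least $s(1-t|J|)\bbE_\pi g^2$.

(c) For $P_*$, the contraction preserves the set $\{k_1=k_2\ge\bar h\}$, so the fixed point lies in it. Then $u(k_2)>0$, and~\eqref{eq:fixed} gives $q_1=q_2>\bar h$. \qed

\section{Proof of Proposition~\ref{prop:extremal}}\label{app:extremal}
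By Lem.~\ref{lem:min}, it suffices to show that every minimizer $P$ of $\Gamma_t$ on $\cP_1$ equals $P_*$ up to sign reversals. We may assume $J>0$. Let $P_X$ be the law of $x$. Maximizing over the first factor of $Q$ by H\"older's inequality, as in~\cite{Sibson69}, gives
\begin{equation}
e^{-\Gamma_t(P)/s}=\max_q\sum_{x=\pm1}P_X(x)\,\gamma(h_2+Jx,q),\qquad\gamma(a,q):=\frac{\cosh^{1/s}(sa+tq)}{\cosh a\,\cosh^{t/s}q}.\label{eq:sibson}
\end{equation}
Differentiation shows that $\gamma(a,q)$ strictly increases as either argument moves toward the other. In particular, a maximizing $q$ lies in $[h_2-J,h_2+J]$.

\emph{Step 1: $J=\alpha$.} Suppose $J>\alpha$. Choose a subinterval $[a_-,a_+]\subset[h_2-J,h_2+J]$ of length $2\alpha$ that contains $q$. Keep $P_X$, and let $y$ have field $a_\pm$ given $x=\pm1$. The new law has coupling $\alpha$ and a strictly larger value in~\eqref{eq:sibson}. The field of $x$ given $y$ is the field of $P_X$ plus $\frac12\log(\nu_{a_+}(y)/\nu_{a_-}(y))$. The last term has the sign of $y$, and its magnitude has decreased. All conditional fields therefore remain in $[-\omega,\omega]$, so the new law is in $\cP_1$. This contradicts minimality.

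\emph{Step 2: reduction to two corners.} Now $h_1,h_2\in[-\bar h,\bar h]$. For fixed $h_2$, the right side of~\eqref{eq:sibson} is convex in $P_X(1)$, which is strictly increasing in $h_1$. A convex function with an interior maximum is constant. So if $|h_1|<\bar h$, we may move $h_1$ to either endpoint and still have a minimizer. The same holds for $h_2$ by symmetry. Hence either $(h_1,h_2)=\pm(\bar h,\bar h)$, as claimed, or $(-\bar h,\bar h)$ gives a minimizer. It remains to show that $(\bar h,\bar h)$ has a strictly smaller value of $\Gamma_t$ than $(-\bar h,\bar h)$.

\emph{Step 3: an integral representation.} Let $(h_1,h_2)=(\pm\bar h,\bar h)$. Then $P_X(x)=e^{\pm\bar hx}\cosh(\bar h+\alpha x)/Z_\pm$, where the normalizing constants satisfy $Z_+>Z_-$. Put $q=\bar h+z$. Differentiating $\gamma$ in $q$ and using $\gamma(a,a)=1$, we get $1-e^{-\Gamma_t(P)/s}=W_\pm/Z_\pm$, where
\begin{align*}
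W_\pm&:=\min_{|z|\le\alpha}\Big\{e^{\pm\bar h}\int_z^\alpha g_1+e^{\mp\bar h}\int_{-\alpha}^zg_{-1}\Big\}>0,\\
g_x(z)&:=\frac ts\cdot\frac{\cosh^{t/s}(\bar h+tz+s\alpha x)}{\cosh^{1/s}(\bar h+z)}\,\sinh s(\alpha-xz).
\end{align*}
It suffices to prove $W_+\le W_-$. Let $u$ be as in~\eqref{eq:u} with $J=\alpha$. Let $\Pi(z):=\sinh s(\alpha+z)\sinh s(\alpha-z)$, which is even and decreasing in $|z|$. Define
\[
\lambda(z):=\frac12\log\frac{g_{-1}(z)}{g_1(z)}=\frac12\log\frac{\sinh s(\alpha+z)}{\sinh s(\alpha-z)}-\frac ts\,u(\bar h+tz).
\]
Then
\begin{equation}
\lambda'(z)=\frac{s\sinh2s\alpha}{2\Pi(z)}-\frac{t^2}s\,u'(\bar h+tz)\ge\frac1\alpha-t^2\alpha>0,\label{eq:lambda}
\end{equation}
so $\lambda$ is an increasing bijection from $(-\alpha,\alpha)$ onto $\mathbb R$. The two integrands in $W_\pm$ thus cross exactly once, and
\[
W_\pm=\int_{-\alpha}^\alpha\min\{e^{\pm\bar h}g_1,\,e^{\mp\bar h}g_{-1}\}\,dz=\int_{\mathbb R}e^{-|\ell\mp\bar h|}\mu(\ell)\,d\ell,\qquad\mu(\lambda(z)):=\frac{\sqrt{g_1(z)g_{-1}(z)}}{\lambda'(z)}.
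\]
Consequently,
\[
W_--W_+=\int_0^\infty\big(e^{-|\ell-\bar h|}-e^{-|\ell+\bar h|}\big)\big(\mu(-\ell)-\mu(\ell)\big)\,d\ell .
\]
The first factor is positive, so we only need $\mu(\ell)\le\mu(-\ell)$ for $\ell>0$.

\emph{Step 4: comparison of the densities.} Let $\lambda(z_\pm)=\pm\ell$. Since $u$ is odd and increasing and $\bar h>0$, we have $\lambda(z)+\lambda(-z)<0$ for all $z$. This implies $-z_+<z_-<z_+$. Hence
\begin{equation}
|z_-|<z_+\qquad\text{and}\qquad|\bar h+\theta z_-|\le\bar h+\theta z_+\quad\text{for }0\le\theta\le1.\label{eq:order}
\end{equation}
It follows that $\Pi(z_+)\le\Pi(z_-)$. As $u'(k)$ decreases in $|k|$, \eqref{eq:lambda} also gives $\lambda'(z_+)\ge\lambda'(z_-)$. Finally, $\sqrt{g_1g_{-1}}=(t/s)\,w\sqrt\Pi$, where
\[
w(z):=\frac{\big(\cosh^2(\bar h+tz)+\sinh^2s\alpha\big)^{t/(2s)}}{\cosh^{1/s}(\bar h+z)}.
\]
Let $\psi(\theta):=\cosh(\bar h+\theta z_+)/\cosh(\bar h+\theta z_-)$. By~\eqref{eq:order}, $\psi\ge1$, and its logarithmic derivative $z_+\tanh(\bar h+\theta z_+)-z_-\tanh(\bar h+\theta z_-)$ is nonnegative. Therefore
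\[
w(z_+)/w(z_-)\le\psi(t)^{t/s}/\psi(1)^{1/s}\le1 .
\]
The three comparisons give $\mu(\ell)\le\mu(-\ell)$. \qed

\section{Proof of Proposition~\ref{prop:bounds}}\label{app:bounds}
The function $C$ is a minimum of affine functions of $t$ over a compact set. For $0<t<1$ the minimizer $\pi_t$ is unique, which gives the formula for $C'$.

\emph{Concavity and the lower bound.} Let $Q\in\cP_0$. The tilted law $\pi\propto P_*^sQ^t$ satisfies P1, because its parameters $(J,k_1,k_2)$ are convex combinations of those of $P_*$ and $Q$. A direct computation gives
\[
\sum_{x,y}\frac1{\pi(x,y)}=16\big(\cosh^2J\cosh^2k_1\cosh^2k_2-\sinh^2J\sinh^2k_1\sinh^2k_2\big)\le\frac{16}{v^2},
\]
where we used $\cosh J\cosh k_1\le\cosh\omega$. For $g:=\log(P_*/Q)$, we have $\sum_{x,y}xy\,(g(x,y)-\bbE_\pi g)=4\alpha$. By the Cauchy--Schwarz inequality,
\begin{equation}
\Var_\pi\log(P_*/Q)\ge\alpha^2v^2.\label{eq:var}
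\end{equation}
So $C_t(P_*,Q)+\alpha^2v^2t^2/2$ is concave, and so is its minimum over $Q\in\cP_0$. Since $C(0)=C(1)=0$, we obtain $C(t)\ge st\alpha^2v^2/2$. The lower bound on $R$ follows from
\begin{equation}
\max_{0\le t\le1}\frac{st}{1+t}=3-2\sqrt2=\frac2{6+4\sqrt2}<0.1716.\label{eq:st}
\end{equation}

\emph{The upper bounds.} For $0\le J\le\alpha$, let $\pi^J$ be the law with coupling $J$ and the same marginals as $P_*$. Along this path, a change $dw$ in $w=\bbE[xy]$ changes $\pi^J(x,y)$ by $xy\,dw/4$, and $J=\frac14\sum xy\log\pi^J(x,y)$. Hence
\[
F(J):=\frac{dw}{dJ}=\frac{16}{\sum(\pi^J)^{-1}},\qquad(\log F)'=4\,\frac{\sum xy\,(\pi^J)^{-2}}{\big(\sum(\pi^J)^{-1}\big)^2}\le4 .
\]
Also $F(0)=v_*^2$, where $v_*$ is the variance of one spin under $P_*$. Thus $F(J)\le v_*^2e^{4J}$. The derivatives of $I(\pi^J)$ and $D(\pi^J\|P_*)$ are $JF(J)$ and $(J-\alpha)F(J)$. Evaluating $\Phi_{t,P_*}$ at $\pi^{s\alpha}$ and writing $\zeta:=4\alpha\le0.4$, we get
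\begin{equation}
C(t)\le t\int_0^{s\alpha}JF(J)\,dJ+s\int_{s\alpha}^\alpha(\alpha-J)F(J)\,dJ\le\frac{v_*^2}{16}\big(se^\zeta+t-e^{s\zeta}\big).\label{eq:Cup}
\end{equation}

Let $\xi:=\nu_\omega(-1)$ and $\eta:=e^\zeta-1\le1.23\zeta$. By~\eqref{eq:Pstar},
\begin{equation}
P_*(x,y)=\nu_\omega(x)\nu_\omega(y)\,\frac{1+\eta\mathbf 1\{x=y=-1\}}{1+\eta\xi^2}.\label{eq:tilt}
\end{equation}
Since $\xi\le2\xi^2+1/8$, it follows that $v_*/v=(1+\eta\xi)/(1+\eta\xi^2)^2\le1+\eta/8\le1+0.154\zeta$.

Next, $se^\zeta+t-e^{s\zeta}=\sum_{k\ge2}(s-s^k)\zeta^k/k!$. For $k\ge3$ we have $s-s^k\le st(1+(k-2)s)\le st(k-1)(1+s)/2$. For $\zeta\le0.4$ we have $\sum_{k\ge3}(k-1)\zeta^k/k!\le0.39\zeta^3$. Substituting into~\eqref{eq:Cup},
\[
\frac{C(t)}{1+t}\le\frac{\alpha^2v^2}2\cdot\frac{st}{1+t}\,(1+0.154\zeta)^2\big(1+0.39\zeta(1+s)\big).
\]
The product of the last two factors is at most $e^{1.09\zeta}\le e^{5\alpha}$, which gives the first upper bound.

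For the second, consider the product of the last three factors. If $s\le0.8$, it is at most $0.1716\cdot1.127\cdot1.281<0.248$. If $s\ge0.8$, it is at most $0.16\cdot1.127\cdot1.312<0.237$. Hence $R\le0.124\,\alpha^2v^2<\alpha^2v^2/8$. \qed

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}
Distances and adjacency refer to the true graph. Among the nodes of $N'$ at distance at least $3$ from $i$, choose a maximal set $B$ of pairwise nonadjacent nodes, and put $b:=|B|$. Every node of $N'$ is then within distance $2$ of $i$ or within distance $1$ of $B$. Given $i$ and $B$, this leaves at most $2^{1+d+d^2+b(d+1)}$ choices for $N'$. Hence $O(p^{1+b})$ pairs receive the value $b$.

Property F1 holds because conditional probabilities in a marginal are averages of conditional probabilities in the full model. Property F2 holds because $N_i\subset S$.

For F3, no node of $B$ is adjacent to a node of $N_i$, so the nodes of $A$ are pairwise nonadjacent. Condition on all spins of the full model outside $A$. The spins in $A$ are then independent, each with variance at least $v$, and their standardized versions are orthonormal. The inner product of $g$ with each of them has magnitude at least $\theta\sqrt v$. By Bessel's inequality, the conditional variance of $g$ is at least $|A|v\theta^2$. The unconditional variance is at least as large. \qed

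\section{Proof of Proposition~\ref{prop:exclusion}}\label{app:exclusion}
Suppose that $\pi$ satisfies~\eqref{eq:both}.

\emph{Case 1: $b+b'\le1$.} If $b'=1$, then $N\setminus N'$ is nonempty by F3, and similarly with the roles exchanged. By symmetry, we may therefore assume that $b=0$ and that there is a node $j\in N\setminus N'$. With $t=t(r)$, \eqref{eq:chernoff} and~\eqref{eq:both} give
\begin{equation}
C_t(P,P')\le K(r)+(1+t)r+2\epsilon=C(t)+2\epsilon.\label{eq:case1}
\end{equation}
We will show that $C_t(P,P')>C(t)$ for all $t\in T$ and all such $P,P'$. By compactness, the difference is then bounded below by a positive constant, which contradicts~\eqref{eq:case1} for small $\epsilon$.

Reversing $x_j$ if necessary, assume $J_j>0$ in F2. Let $z=x_{S\setminus\{j\}}$, and let $P_z,P'_z$ be the conditional laws of $(x_i,x_j)$ given $z$. By F1 and F2, $P_z\in\cP_1$ and $P'_z\in\cP_0$. Prop.~\ref{prop:extremal} and H\"older's inequality give
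\[
e^{-C_t(P,P')}=\sum_zP(z)^sP'(z)^t\,e^{-C_t(P_z,P'_z)}\le e^{-C(t)}.
\]
Suppose equality holds. Then for every $z$ there is a sign $\sigma(z)$ such that both external fields of $P_z$ equal $\sigma(z)\bar h$ and both fields of $P'_z$ equal $\sigma(z)q_t$. By F2, $\sigma$ is affine in $z$. An affine function on a cube with values $\pm1$ is either constant or of the form $\pm z_k$.
\begin{itemize}
\item If $\sigma$ is constant, then F2 forces $N=\{j\}$ and $N'=\emptyset$. This contradicts $|S|\ge2$.
\item If $\sigma(z)=\pm z_k$, then F2 gives $\bar h=|J_k|\ge\alpha$. Under $P'$, the conditional field of $x_k$ changes by $4q_t$ in magnitude when $(x_i,x_j)$ changes from $(-1,-1)$ to $(1,1)$. By Lem.~\ref{lem:min}(c), $4q_t>4\bar h\ge2(\bar h+\alpha)=2\omega$. This contradicts F1.
\end{itemize}
So the inequality is strict.

\emph{Case 2: $b+b'\ge2$.} By symmetry, assume $b\ge b'$. Let $B$ be the set given by F3 for $P$. If $N\setminus N'$ is nonempty, let $A$ be $B$ together with one node of $N\setminus N'$. Otherwise let $A:=B$. Put $m:=|A|$. If $b'\ge1$, then $m=b+1$. If $b'=0$, then $m\ge b\ge2$. In both cases,
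\begin{equation}
m\ge2\qquad\text{and}\qquad2+b+b'\le2m.\label{eq:m}
\end{equation}

Let $\phi,\phi'$ be the fields of $x_i$ given $x_S$ under $P,P'$, and let $\beta(x_S):=\sum_{x}\sqrt{\nu_\phi(x)\nu_{\phi'}(x)}$. By the Cauchy--Schwarz inequality,
\[
e^{-C_{1/2}(P,P')}=\sum_{x_S}\sqrt{P(x_S)P'(x_S)}\,\beta(x_S)\le\sqrt{\bbE_P\beta^2}.
\]
Together with~\eqref{eq:chernoff}, this gives
\begin{equation}
D(\pi\|P)+D(\pi\|P')\ge-\log\bbE_P\beta^2\ge\bbE_P[1-\beta^2].\label{eq:hell}
\end{equation}
Since $|\phi|,|\phi'|\le\omega$,
\[
1-\beta^2=\frac{\sinh^2((\phi-\phi')/2)}{\cosh\phi\cosh\phi'}\ge\frac v4(\phi-\phi')^2 .
\]
Each coordinate of $A$ appears in exactly one of $\phi$ and $\phi'$, so $\phi-\phi'$ has slope at least $\alpha$ in it. By F3, the right side of~\eqref{eq:hell} is at least $m\alpha^2v^2/4$.

On the other hand, by~\eqref{eq:both}, \eqref{eq:m} and~\eqref{eq:tau}, the left side of~\eqref{eq:hell} is at most
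\[
2K(r)+2mr+4\epsilon=2\tau+2(m-2)r+4\epsilon\le2m(r_1+\epsilon).
\]
This is a contradiction once $r_1+\epsilon<\alpha^2v^2/8$. \qed

\section{Proof of Lemma~\ref{lem:tails}}\label{app:tails}
Under a law $P$, a type $\pi$ has probability at most $e^{-nD(\pi\|P)}$. If the four entries of $\pi$ are bounded below by a positive constant, Stirling's formula improves this bound by a factor $O(n^{-3/2})$.

Describe $\pi$ by its vector of means $m\in[-1,1]^2$ and by $w=\bbE_\pi[xy]$. For fixed $m$, the possible values of $w$ have spacing $4/n$. As a function of $w$, $I(\pi)$ is convex on an interval of length at most $2$ and vanishes at a point of it. Its slope therefore has magnitude at least $\tau/4$ wherever $I(\pi)\ge\tau/2$. As $\tau\ge K(0)>0$, for every constant $c>0$ and every $m_0$ we have
\[
\sum_we^{-cn|I(\pi)-\tau|}=O(1),\qquad\sum_me^{-cn\|m-m_0\|^2}=O(n).
\]
There are at most $(n+1)^3$ types. Hence a set of types has probability $O(n^{-1/2}e^{-nD_0})$ if, for some constant $c>0$ and some $m_0$, its members satisfy two conditions:
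\begin{enumerate}
\item[(i)] $D(\pi\|P)\ge D_0+c|I(\pi)-\tau|+c\|m-m_0\|^2$;
\item[(ii)] $D(\pi\|P)\ge D_0+c$ whenever some entry of $\pi$ is less than $c$.
\end{enumerate}

\emph{First bound.} Take $D_0=\tau$, and let $m_0$ be the means of $Q$. Condition (i) follows from Pinsker's inequality and the identity
\[
D(\pi\|Q)=I(\pi)+D(\pi_X\|Q_X)+D(\pi_Y\|Q_Y).
\]
For (ii), suppose that the marginals of $\pi$ have fields in $[-\omega,\omega]$ and that $\pi(x,y)=0$ for some $(x,y)$. Then
\[
I(\pi)\ge-\log\big(1-\pi_X(x)\pi_Y(y)\big)\ge v^2/16>2r_1 .
\]
By compactness, the entries of $\pi$ are bounded below whenever $\|m-m_0\|$ and $|I(\pi)-\tau|$ are small. So (ii) follows from (i), after decreasing $c$.

\emph{Second bound.} Take $D_0=\tau-r$ and $t=t(r)$. By~\eqref{eq:tau}, $C(t)=sD_0+t\tau$. So if $I(\pi)\le\tau$, then
\begin{equation}
s\big(D(\pi\|P)-D_0\big)=\Phi_{t,P}(\pi)-C(t)+t|I(\pi)-\tau|.\label{eq:second}
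\end{equation}
On the compact set where $t\in T$, $P\in\cP_1$ and $|J|\ge1$, Prop.~\ref{prop:extremal} gives $\Gamma_t(P)\ge C(t)+c$. Both conditions then follow from~\eqref{eq:second}.

On the compact set where $t\in T$, $P\in\cP_1$ and $|J|\le1$, Lem.~\ref{lem:min} shows that $\Phi_{t,P}$ has a unique minimizer $\pi_{t,P}$, which is nondegenerate and has entries bounded below. Compactness gives $\Phi_{t,P}(\pi)\ge\Gamma_t(P)+c\|\pi-\pi_{t,P}\|^2$ for all $\pi$. Since $\Gamma_t(P)\ge C(t)$, both conditions again follow from~\eqref{eq:second}. \qed

\section{Proof of Lemma~\ref{lem:converse}}\label{app:converse}
Form $M$ left blocks and $M$ right blocks, and let any remaining spins be isolated and uniform. A partial matching $\mathcal M$ between the two sides defines a model: matched pairs have law $P$, unmatched blocks have the law of a block of $Q$, and all these parts are independent. The edge set of this model determines $\mathcal M$.

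Give $\mathcal M$ prior probability proportional to $M^{-|\mathcal M|}$. The matchings of size $\ell$ have total weight $w_\ell=\binom M\ell^2\ell!\,M^{-\ell}$. When $\ell+1\le M/4$,
\[
\frac{w_{\ell+1}}{w_\ell}=\frac{(M-\ell)^2}{(\ell+1)M}>2 .
\]
Hence $a_M:=\bbP(|\mathcal M|\ge M/8)$ is positive and tends to one.

The posterior probability of $\mathcal M$ is proportional to $\prod_{e\in\mathcal M}(L_e/M)$, where $L_e$ is $L$ evaluated on the pair of blocks $e$. The rule that maximizes the posterior, breaking ties in favor of smaller matchings, has the least average error. It fails whenever a true pair has $L_e\le M$, since deleting that pair does not decrease the posterior. Given $\mathcal M$, these events are independent and each has probability $P^n(L\le M)$. This proves~\eqref{eq:converse}.

For the tilted law $\pi\propto P^sQ^t$, a change of measure gives
\begin{equation}
P^n(L\le M)=e^{-nC_t(P,Q)}\,\bbE_{\pi^n}\big[L^t\mathbf 1\{L\le M\}\big].\label{eq:change}
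\end{equation}
Let $t\in(0,1)$ attain the maximum that defines $\rho$. Then $C_t(P,Q)=(1+t)\rho$ and $\bbE_\pi\log(P/Q)=\rho$. Fix $\eta\in(0,1)$ and take $n=\lfloor(1-\eta)(\log p)/\rho\rfloor$. With $\pi^n$-probability tending to one, $|\log L-n\rho|\le n^{2/3}$, which implies $L\le M$ for large $p$. By~\eqref{eq:change}, $MP^n(L\le M)\ge Me^{-n\rho-o(n)}\to\infty$. So $\err(n,p)\to1$, and~\eqref{eq:converse2} follows. \qed

\section{Proofs of Theorems~\ref{thm:error} and~\ref{thm:samples}}\label{app:main}
Let $r=(\log p)/n$. Suppose first that $r\le r_1$ and that $n\ge n_0$, where $n_0$ is a large constant.

\emph{Upper bound.} The rule of Sec.~\ref{sec:rule} is correct if every true neighborhood $N_i$ passes against every other candidate. Consider a pair $(i,N')$ with $|S|\ge2$, and let $b$ and the true law $P\in\cF_b(N_i,N')$ be as in Lem.~\ref{lem:count}. Then $N_i$ passes unless $D(\widehat P\|P)>K(r)+(1+b)r+\epsilon$. There are at most $(n+1)^{2^{2d+1}}$ types, and $p=e^{nr}$. So the total probability of such failures is at most
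\[
\sum_{b=0}^dO(p^{1+b})\,(n+1)^{2^{2d+1}}e^{-n(K(r)+(1+b)r+\epsilon)}=O\big(e^{-nK(r)-n\epsilon/2}\big).
\]
If $|S|=1$, there are at most $p$ pairs with $|N_i|=1$, for which the true law is in $\cP_1$. There are at most $p^2$ pairs with $N_i=\emptyset$, for which it is in $\cP_0$. By Lem.~\ref{lem:tails} and~\eqref{eq:tau}, these contribute
\[
O(n^{-1/2})\big(p\,e^{-n(K(r)+r)}+p^2e^{-n(K(r)+2r)}\big)=O(f(n,p)).
\]

\emph{Lower bound.} Apply Lem.~\ref{lem:converse} with $k=1$, $P=P_*$ and $Q=Q_t$, where $t=t(r)$. Under $\pi_t$, the variable $\log(P_*/Q_t)$ is uniformly bounded. Its mean is $r$ by~\eqref{eq:tau}, and its variance is at least $\alpha^2v^2$ by~\eqref{eq:var}. Thus $\log L$ has mean $\log p=\log M+O(1)$ and variance of order $n$. By the Berry--Esseen theorem, for a sufficiently large constant $\Delta$,
\[
\pi_t^n\big(\log M-\Delta\le\log L\le\log M\big)\ge n^{-1/2}.
\]
By~\eqref{eq:change}, $MP_*^n(L\le M)\ge e^{-\Delta}n^{-1/2}M^{1+t}e^{-nC(t)}$. Since $M\ge p/3$, we obtain
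\begin{equation}
\err(n,p)\ge a_M\big(1-e^{-cf(n,p)}\big).\label{eq:strong}
\end{equation}
As $\inf_Ma_M>0$, this gives the lower bound of Thm.~\ref{thm:error}.

\emph{Remaining cases.} If $n<n_0$, then $f(n,p)$ is bounded below and $\err(n,p)\ge\err(n_0,2)>0$. If $n\ge n_0$ and $r>r_1$, put $p':=\lfloor e^{nr_1}\rfloor\le p$. Since $K(r_1)<0$, we have $f(n,p)\ge f(n,p')\ge1$, and $\err(n,p)\ge\err(n,p')$ is bounded below by~\eqref{eq:strong}. This completes the proof of Thm.~\ref{thm:error}.

\emph{Sample complexity.} Write
\[
n=\frac1R\Big(\log p-\frac{\log\log p}{2(1+t_*)}\Big)+x,
\]
with $x$ bounded as $p\to\infty$. Then $r-R=O(\log\log p/\log p)$, so $r\le r_1$ for large $p$. By~\eqref{eq:Kexp}, $nK(r)=(1+t_*)(nR-\log p)+o(1)$. Hence
\[
f(n,p)=\sqrt R\,e^{-(1+t_*)Rx}\,(1+o(1)).
\]
If $x$ is a large positive constant, the error probability of our rule is below $\delta$. If $x$ is a large negative constant, then~\eqref{eq:strong} and $a_M\to1$ give $\err(n,p)>\delta$. Monotonicity in $n$ completes the proof of Thm.~\ref{thm:samples}. \qed

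\section{Proof of Theorem~\ref{thm:zero}}\label{app:zero}
The upper bound follows from Thm.~\ref{thm:samples} and~\eqref{eq:Rbounds}. For the lower bound, apply Lem.~\ref{lem:converse} with $k=2$ and
\[
Q(x)\propto e^{(\omega-2\alpha)(x_1x_2+x_3x_4)},\qquad P(x)\propto Q(x)e^{\alpha W},\qquad W:=(x_1-x_2)(x_3-x_4).
\]
Both models have no external field, satisfy P1 and P2, and have maximum degree at most three. Under $Q$, the variable $W$ is symmetric, and $|W|\in\{0,4\}$ equals $4$ with probability $\theta^2$, where $\theta:=1/(1+e^{2\omega-4\alpha})$. Let
\[
\Lambda(z):=\log\bbE_Qe^{zW}=\log\big(1+\theta^2(\cosh4z-1)\big).
\]
On $[0,\alpha]$, we have $\Lambda''\le16\theta^2\cosh4\alpha\le16e^{-4\omega+9\alpha}$. Therefore
\[
C_t(P,Q)=s\Lambda(\alpha)-\Lambda(s\alpha)\le8st\alpha^2e^{-4\omega+9\alpha}.
\]
By~\eqref{eq:st}, $\rho\le16\alpha^2e^{-4\omega+9\alpha}/(6+4\sqrt2)$. All models used in Lem.~\ref{lem:converse} now have no external field, so~\eqref{eq:converse2} holds for $n_0^*$. \qed

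\section{Proof of Theorem~\ref{thm:all}}\label{app:all}
\emph{Lower bound.} Apply Lem.~\ref{lem:converse} with $P=P_*$ and $Q=\nu_\omega\otimes\nu_\omega$. Since $C_t(P,Q)$ is concave and nonnegative in $t$, we have $\rho\le2C_{1/2}(P,Q)$. The identity~\eqref{eq:tilt} holds for all $\alpha$, and it gives
\[
e^{2C_{1/2}(P,Q)}=\frac{1+\xi^2(e^{4\alpha}-1)}{(1+\xi^2(e^{2\alpha}-1))^2}\le1+\xi^2(e^{2\alpha}-1)^2 .
\]
As $\xi\le e^{-2\omega}$, we get $\rho\le\kappa$.

\emph{Upper bound.} Let $r=(\log p)/n\le\kappa/120$, and let $\epsilon>0$ be a small constant. For all distinct candidates, let $N$ pass against $N'$ if $D(\widehat P\|P)\le(1+b)r+\epsilon$ for some $b$ and some $P\in\cF_b(N,N')$. Lem.~\ref{lem:count} holds for all $\alpha$. By the union bound of Appendix~\ref{app:main}, every true neighborhood passes all its tests with probability tending to one.

Suppose that $N$ and $N'$ pass against each other, with $b\ge b'$. If $b=0$, name them so that $N\setminus N'$ is nonempty. Define $A$ and $m$ as in Case 2 of Appendix~\ref{app:exclusion}. Now $m\ge1$ and $2+b+b'\le3m$.

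Let $G(a):=\int_0^a\sech z\,dz=\arcsin(\tanh a)$. Then $\beta=\cos((G(\phi)-G(\phi'))/2)$. Jordan's inequality for the sine gives
\[
1-\beta^2\ge\frac{(G(\phi)-G(\phi'))^2}{9.9}.
\]
Over any subinterval of $[-\omega,\omega]$ of length at least $2\alpha$, the function $G$ increases by at least
\[
\int_{\omega-2\alpha}^\omega\sech z\,dz\ge e^{-\omega}(e^{2\alpha}-1).
\]
So $G(\phi)-G(\phi')$ has slope at least $e^{-\omega}(e^{2\alpha}-1)/2$ in each coordinate of $A$. By~\eqref{eq:hell}, F3 and $v\ge e^{-2\omega}$,
\[
\frac{m\kappa}{39.6}\le3mr+2\epsilon\le\frac{m\kappa}{40}+2\epsilon,
\]
which is false for small $\epsilon$. Hence the true neighborhood is the only candidate that passes all its tests. \qed

\end{document}
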